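# Federated Graph Learning with Periodic Neighbour Sampling: A Short Convergence Proof under a Corrected Learning Rate Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Du and Wu bound the convergence error of federated Graph Convolutional Network (GCN) training with periodic neighbour sampling. They assume $L$-smoothness, bounded mini-batch variance and a gradient diversity bound $\beta$. Their theorem admits learning rates $\eta$ of order $1/(L\sqrt{\beta E})$, where $E$ is the synchronization interval. A convex quadratic example on two devices shows that the theorem is false as printed. We prove its error bound, with the same four assumptions and no larger constants, whenever $\eta<1/(2L)$ and $L\eta+8\beta L^2\eta^2E(E-1)\le1$. The proof consists of three estimates in one norm. It uses no auxiliary lemma, recursion or unbiasedness, and it allows mini-batches to be reused between sampling times. For $\beta\ge5$ and $L\eta\le1/4$, the restriction on $\beta L^2\eta^2E(E-1)$ is necessary up to an absolute constant.**

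***Index Terms*—Graph Neural Network, Federated Learning, Convergence Analysis**

## I. Introduction

Training a GCN on a graph spread over several devices requires two kinds of communication. Parameters are averaged, as in ordinary federated learning [2], and information about sampled neighbours is fetched from other devices. Du and Wu [1] reduce the second cost by sampling neighbours once every $\tau$ iterations, while parameters are averaged once every $E=K\tau$ iterations. Their main result, [1, Theorem 1], bounds the average squared gradient norm of this method. Their rules for choosing $\tau$ are derived from it.

Our aim is a simple proof of this bound. **The theorem cannot be proved at its full printed strength, because it is false.** Its learning rate condition is linear in $E$, where a quadratic dependence is needed. This condition is the only hypothesis that we change. Our results are as follows.

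▷ Under the corrected condition, we prove a slightly stronger bound than that of [1] (Theorem 1 and Corollary 2). The target bound contains the full mini-batch variance, so nothing has to cancel in expectation. One triangle inequality therefore handles mini-batch noise, sampling bias and local drift together. Appendix A contains the whole proof.

▷ We give an instance that satisfies every hypothesis of [1, Theorem 1] and violates its conclusion for all sufficiently long runs (Theorem 3 and Sec. IV).

▷ Combining the two results, we determine the admissible learning rates up to an absolute constant when $\beta\ge5$ and $L\eta\le1/4$ (Corollary 4).

## II. Preliminaries

We use the model of [1]. There are $N$ devices with weights $p_k\ge0$ summing to one, and device $k$ holds a node set $V_k$. For a mini-batch $B\subseteq V_k$, the input $P(B)X$ is the concatenation of the propagation matrices of all layers and the feature matrix $X$. Neighbour sampling replaces it by $P_s(B)X$, at distance $\|P_s(B)-P(B)\|$. The mini-batch loss at parameter $w$ is $F_k(w,P(B)X)$. Write

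$$F_k(w)=F_k(w,P(V_k)X),\qquad F(w)=\sum_kp_kF_k(w),\qquad F^*=\inf_wF(w)>-\infty .$$

All devices start from one fixed point, $w_1^k=\bar w_1$. With $g_t^k=\nabla F_k(w_t^k,P_s(B_t^k)X)$ and learning rate $\eta>0$, they update by

$$w_{t+1}^k=\begin{cases}w_t^k-\eta g_t^k,&E\nmid t+1,\\ \sum_jp_j(w_t^j-\eta g_t^j),&E\mid t+1.\end{cases}\tag{1}$$

The averages $\bar w_t=\sum_kp_kw_t^k$ and $\tilde g_t=\sum_kp_kg_t^k$ satisfy $\bar w_{t+1}=\bar w_t-\eta\tilde g_t$ for every $t$. We put $\Delta=F(\bar w_1)-F^*$.

Samples are drawn independently of the past at $t=1$ and at the multiples of $\tau$. In between, mini-batches may be reused or redrawn, and we cover both variants. We call the batches *fresh* if they are redrawn, independently of the past, in every iteration. As in [1], the sampling error is measured by a constant that does not depend on $t$:

$$C=\sum_kp_k\,\mathbb E\|P_s(B_t^k)-P(B_t^k)\|^2.\tag{2}$$

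Each draw has finitely many outcomes, so all expectations below are finite.

## III. Convergence with Periodic Neighbour Sampling

We first recall the four assumptions of [1] and the statement made there. We then treat the corrected and the original learning rate conditions in turn.

**Assumption 1.** *The gradient $\nabla F_k(w,Q)$ is $L$-Lipschitz in the parameter $w$ and $L_e$-Lipschitz in the input $Q$.*

**Assumption 2.** *For every fixed $w$, the gradient $\nabla F_k(w,P(B_t^k)X)$ has mean $\nabla F_k(w)$, and $\mathbb E\|\nabla F_k(w,P(B_t^k)X)-\nabla F_k(w)\|^2\le\sigma^2$.*

We use only the inequality, and only at points independent of the batch.

**Assumption 3.** *$E=K\tau$ for a positive integer $K$.*

Thus every synchronization time is also a sampling time.

**Assumption 4.** *For every $t$, $\ \sum_kp_k\mathbb E\|\nabla F_k(w_t^k,P(B_t^k)X)\|^2\le\beta\,\mathbb E\|\tilde g_t\|^2$.*

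Theorem 1 of [1] asserts that Assumptions 1–4, together with $\eta\le1/(2L)$ and

$$6L^3\eta^3E\beta+3L^2\eta^2E\beta\le\tfrac12,\tag{3}$$

imply

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar w_t)\|^2\le\frac{\Delta}{T(\frac\eta2-L\eta^2)}+3\,\frac{\frac\eta2+L\eta^2}{\frac\eta2-L\eta^2}\Big[\sigma^2+(1+8L^2\eta^2E^2)L_e^2C\Big].\tag{4}$$

The denominators vanish at $\eta=1/(2L)$, so we take $\eta<1/(2L)$ whenever we refer to (4).

### A. Case with the corrected condition

**Theorem 1.** *Let Assumptions 1–4 hold and put $\theta=8L^2\eta^2E(E-1)$. If*

$$L\eta+\beta\theta\le1,\tag{5}$$

*then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar w_t)\|^2\le\frac{2\Delta}{\eta T}+3\big[\sigma^2+(1+\theta)L_e^2C\big].\tag{6}$$

*With fresh batches, the same statement holds with $\theta=2L^2\eta^2E(E-1)$.*

**Corollary 2.** *Let Assumptions 1–4 hold and $\eta<1/(2L)$. Then (5) implies (4). In particular, [1, Theorem 1] becomes true when $E$ in (3) is replaced by $\frac43E(E-1)$, or by $\frac13E(E-1)$ for fresh batches. For fresh batches and $E\le4$, it is true as printed.*

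The proofs are in Appendices A and B.

Condition (5) forces $\theta\le1/\beta$. For $\beta\ge1$, the error floor in (6) is therefore at most $3\sigma^2+6L_e^2C$ for every admissible $\tau$. A long interval is paid for mainly through a smaller learning rate. When $\tau$ is chosen by minimizing the bound, as in [1], condition (5) should be imposed as a constraint.

### B. Case with the original condition

Condition (3) allows $\beta L^2\eta^2E^2$ to grow linearly with $E$. The next result shows that the error can grow at the same rate, even without any neighbour sampling error.

**Theorem 3.** *Let $L>0$, $\beta>3$, $E=K\tau\ge2$ and $0<\eta<1/(2L)$. There is an instance on two devices, with convex losses of degree at most two, that satisfies Assumptions 1–4 with $\sigma=L$ and $C=0$. From a suitable initial point, with reused or fresh batches, every iterate satisfies*

$$\|\nabla F(\bar w_t)\|^2\ge\frac{\beta-3}{128}\,L^2\eta^2(E-1)^2\,\sigma^2.\tag{7}$$

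The proof is in Appendix C. The instance does not depend on $T$. It satisfies Assumption 4 wherever the two local parameters are placed, so requiring that assumption at all points would not rescue the printed theorem.

### C. The admissible range

**Corollary 4.**

*(i) Assumptions 1–4, $\eta<1/(2L)$ and (3) do not imply (4), even if its right side is multiplied by an absolute constant.*

*(ii) Let $\beta\ge5$, $E\ge2$ and $L\eta\le1/4$. If $\beta L^2\eta^2E(E-1)\le3/32$, then (4) holds for every instance satisfying Assumptions 1–4 and every $T$. If $\beta L^2\eta^2E(E-1)>5760$, then (4) fails for some such instance and all large $T$.*

The proof is in Appendix D. In this range of parameters, the threshold for $\eta$ has order $1/(LE\sqrt\beta)$. We have not optimized the two constants.

## IV. Evaluation

We evaluate both sides of (4) on one instance from Appendix C. Take

$$L=\sigma=1,\qquad\beta=5,\qquad K=\tau=100,\qquad\eta=1/600 .$$

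The left side of (3) equals $\frac5{12}\cdot\frac{301}{300}<\frac12$, so all hypotheses of [1, Theorem 1] hold. The initial gap is $\Delta=(9999/1200)^2<69.5$. For every $T\ge10^5$, the right side of (4) is at most

$$\frac{69.5}{10^5\left(\frac1{1200}-\frac1{360000}\right)}+3\cdot\frac{301}{299}<3.9 .$$

By (7), the left side is at least $\frac1{64}(9999/600)^2>4.3$.

## V. Related Work

The model and the bound (4) are due to Du and Wu [1]. The version available to us refers to an appendix that it does not contain. We therefore cannot compare the proofs line by line or say where the factor $E$ is lost.

The individual estimates in our proof are familiar. Stich [3] and Yu *et al.* [4] follow the averaged iterate and bound the drift by summing gradients since the last synchronization. The descent inequality for an arbitrary direction appears, for example, in Li *et al.* [5]. Haddadpour and Mahdavi [6] give the closest argument, in which gradient diversity lets a negative descent term absorb the drift. Karimireddy *et al.* [7] measure drift from the last synchronized parameter, and Ajalloeian and Stich [8] analyze SGD with biased gradients.

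Analyses such as [6], [7] and the recent work of Wang *et al.* [9] separate zero-mean noise from drift through several lemmas. This gives them a noise term that vanishes with $\eta$, for unbiased gradients. The bound (4) does not ask for this, and our simplification is to omit the separation.

Sample reuse is studied by Ramezani *et al.* [10] for GCN training on one machine and by Agarwal *et al.* [11] for convex losses. Xiang *et al.* [12] handle it in federated learning by comparing with gradients at the start of the round, as we do.

Qin *et al.* [13, Proposition 2] show that local SGD can fail for $\eta\ge2/(LE)$ on nonconvex losses under a strong growth condition. That condition compares gradients at a common point, whereas Assumption 4 compares them at different local iterates. Our example takes its first coordinate from the lower bound in [7, Theorem II], and its induction over rounds resembles that of [13]. We add a noisy second coordinate, which makes Assumption 4 hold everywhere.

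## VI. Conclusion

The convergence theorem of [1] is false under its printed learning rate condition. Under its four assumptions, $\eta<1/(2L)$ and the corrected condition (5), its error bound follows from three elementary estimates. For $\beta\ge5$ and $L\eta\le1/4$, the correction is necessary up to an absolute constant.

## Appendix

### A. Proof of Theorem 1

For a family $z=(z_t^k)$ of random vectors, use the $L^2$ norm

$$\|z\|_T^2=\frac1T\sum_{t=1}^T\sum_kp_k\,\mathbb E\|z_t^k\|^2 .$$

A family indexed by $t$ alone is regarded as constant in $k$. The device average $\bar z_t=\sum_kp_kz_t^k$ satisfies

$$\|z\|_T^2=\|\bar z\|_T^2+\|z-\bar z\|_T^2.\tag{8}$$

Cut $\{1,\dots,T\}$ into *periods*, which begin at $1$ and at the multiples of $E$. Let $a_t$ be the common parameter at the start of the period containing $t$. By Assumption 3, $B_t^k$ is drawn during that period, so it is independent of $a_t$. Put

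$$h_t^k(\cdot)=\nabla F_k(\cdot,P(B_t^k)X),\qquad e_t=\tilde g_t-\nabla F(\bar w_t),\qquad b=L_e\sqrt C .$$

Assumption 1 and (2) give $\|g-h(w)\|_T\le b$, where $h(w)$ denotes the family $h_t^k(w_t^k)$.

*Descent.* Since $F$ is $L$-smooth,

$$\begin{aligned}\frac2\eta\big(F(\bar w_{t+1})-F(\bar w_t)\big)&\le-2\langle\nabla F(\bar w_t),\tilde g_t\rangle+L\eta\|\tilde g_t\|^2\\&=\|e_t\|^2-\|\nabla F(\bar w_t)\|^2-(1-L\eta)\|\tilde g_t\|^2 .\end{aligned}$$

Taking expectations and averaging over $t$ gives

$$\|\nabla F(\bar w)\|_T^2+(1-L\eta)\|\tilde g\|_T^2\le\frac{2\Delta}{\eta T}+\|e\|_T^2.\tag{9}$$

*Error.* The vector $e_t$ is the device average of

$$\big[g_t^k-h_t^k(w_t^k)\big]+\big[h_t^k(w_t^k)-h_t^k(a_t)\big]+\big[h_t^k(a_t)-\nabla F_k(a_t)\big]+\big[\nabla F_k(a_t)-\nabla F_k(\bar w_t)\big].$$

By Assumptions 1 and 2, the four brackets have norms at most $b$, $L\|w-a\|_T$, $\sigma$ and $L\|\bar w-a\|_T$. By (8), averaging over devices does not increase the norm. Hence

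$$\|e\|_T\le\sigma+b+2L\|w-a\|_T.\tag{10}$$

*Drift.* Let $t$ lie in a period $J$ that begins at $r$. By (1) and Cauchy–Schwarz,

$$\|w_t^k-a_t\|^2=\eta^2\Big\|\sum_{s=r}^{t-1}g_s^k\Big\|^2\le\eta^2(t-r)\sum_{s\in J}\|g_s^k\|^2 .$$

Since $\sum_{t\in J}(t-r)\le E(E-1)/2$, summation gives $\|w-a\|_T^2\le\frac12\eta^2E(E-1)\|g\|_T^2$. Assumption 4 gives $\|h(w)\|_T\le\sqrt\beta\,\|\tilde g\|_T$. Therefore

$$2L\|w-a\|_T\le\frac{\sqrt\theta}2\|g\|_T\le\frac{\sqrt\theta}2\,b+\frac{\sqrt{\beta\theta}}2\,\|\tilde g\|_T.\tag{11}$$

*Conclusion.* As $\frac13+\frac13+\frac1{12}+\frac14=1$, Cauchy–Schwarz gives $(u_1+u_2+u_3+u_4)^2\le3u_1^2+3u_2^2+12u_3^2+4u_4^2$. So (10) and (11) yield

$$\|e\|_T^2\le3\sigma^2+3b^2+3\theta b^2+\beta\theta\|\tilde g\|_T^2 .$$

Insert this in (9). By (5), the last term is absorbed on the left, which proves (6).

With fresh batches, $B_t^k$ is independent of $\bar w_t$, so we may replace $a_t$ by $\bar w_t$ in the four brackets. The last bracket then vanishes, and $\|w-\bar w\|_T\le\|w-a\|_T$ by (8). Thus $2L$ becomes $L$ in (10) and (11), which divides $\theta$ by four. ∎

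### B. Proof of Corollary 2

For $\eta<1/(2L)$, each term on the right of (6) is at most the corresponding term of (4).

With $E$ replaced by $M$, condition (3) reads $6\beta L^2\eta^2M(1+2L\eta)\le1$. For either stated value of $M$, the quantity $6L^2\eta^2M$ equals the corresponding $\theta$. Hence $\beta\theta\le1/(1+2L\eta)\le1-L\eta$, where the last step uses $L\eta\le1/2$. This is (5).

Finally, $\frac13E(E-1)\le E$ when $E\le4$. ∎

### C. Proof of Theorem 3

Multiplying all losses by $L$ and dividing the learning rate by $L$ leaves the iterates and $\beta$ unchanged. It multiplies all gradients and $\sigma$ by $L$. So we may assume $L=1$.

*The instance.* Put $G=\sqrt{(\beta-3)/2}$ and $w=(x,y)\in\mathbb R^2$. Take four isolated nodes, two on each device, with $p_1=p_2=\frac12$. There are no neighbours to sample, so $P_s=P$ and $C=0$. The node losses, which we take to be independent of the input, are

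$$\tfrac12x^2+Gx\pm y\quad\text{on device 1},\qquad-Gx\pm y\quad\text{on device 2}.$$

(A one-layer GCN with scalar features equal to $1$ outputs $w$ at every node of this graph, so these can be read as losses for four different labels.) The devices draw uniform batches of size one, independently of each other.

Then $F(w)=x^2/4$ and $F^*=0$. Assumptions 1 and 2 hold with $L=\sigma=1$, and Assumption 3 holds by hypothesis.

*Assumption 4.* Place the local parameters anywhere, and let $u$ be the first coordinate on device 1. The two gradients are $g^1=(u+G,\xi_1)$ and $g^2=(-G,\xi_2)$, where $\xi_1,\xi_2$ are independent uniform signs. Hence $\mathbb E\|\tilde g\|^2=\frac14\mathbb Eu^2+\frac12$. Using $Gu\le\frac12(G^2u^2+1)$ and $\beta=2G^2+3$,

$$\sum_kp_k\mathbb E\|g^k\|^2=\mathbb E\Big[\frac{u^2}2+Gu\Big]+G^2+1\le\frac{2G^2+2}4\,\mathbb Eu^2+\frac{2G^2+3}2\le\beta\,\mathbb E\|\tilde g\|^2 .$$

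*The iterates.* The first coordinates evolve deterministically. Put $q=1-\eta$, and suppose a period begins with first coordinate $x\ge0$. After $j$ local steps, the devices are at $q^j(x+G)-G$ and $x+\eta Gj$. Their average is

$$\phi_j(x)=\frac{1+q^j}2\,x+\frac{G\eta}2\sum_{i=0}^{j-1}(1-q^i)\ \ge\ \frac x2.\tag{12}$$

Concavity of $i\mapsto1-q^i$ gives $1-q^i\ge\frac iE(1-q^E)$ for $0\le i\le E$. With $x_*=G\eta(E-1)/2$, it follows that

$$\phi_E(x)\ge\frac{1+q^E}2\,x+\frac{1-q^E}2\,x_* .$$

In particular, $x\ge x_*$ implies $\phi_E(x)\ge x_*$.

Start at $\bar w_1=(2x_*,0)$, so that $\Delta=x_*^2$. The first period has $E-1$ steps, and by (12) it ends at or above $x_*$. All later periods have $E$ steps, so every period begins at or above $x_*$. By (12) again, the first coordinate of every $\bar w_t$ is at least $x_*/2$. Therefore

$$\|\nabla F(\bar w_t)\|^2\ge\frac{x_*^2}{16}=\frac{\beta-3}{128}\,\eta^2(E-1)^2 .$$

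This is (7). ∎

### D. Proof of Corollary 4

On the instance of Theorem 3, the right side of (4) tends to $3\sigma^2(1+2L\eta)/(1-2L\eta)$ as $T\to\infty$.

(i) Take $L=1$, $\beta=5$, $E\ge3$ and $\eta=1/(6\sqrt E)<1/10$. The left side of (3) is $\frac5{12}(1+2\eta)<\frac12$, and the limit above is less than $9/2$. The lower bound (7) equals $(E-1)^2/(2304E)$, which is unbounded in $E$.

(ii) If $\beta L^2\eta^2E(E-1)\le3/32$, then $L\eta+\beta\theta\le\frac14+\frac34=1$, and Corollary 2 applies.

Suppose instead that $\beta L^2\eta^2E(E-1)>5760$. Since $\beta-3\ge\frac25\beta$ and $E-1\ge E/2$, we have $(\beta-3)L^2\eta^2(E-1)^2>1152$. The lower bound (7) then exceeds $9\sigma^2$, while the limit above is at most $9\sigma^2$. So (4) fails for all large $T$. ∎
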